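\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ex}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\reals}{\mathbb R}
\newcommand{\hil}{\mathbb H}
\newcommand{\Ker}{\mathbb K}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Oc}{\mathcal O}
\newcommand{\Sc}{\mathcal S}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\fro}[1]{\|#1\|_F}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tv}{TV}
\DeclareMathOperator{\kl}{KL}

\title{Target alignment and the Le Cam distance between\\ kernel regression and its sequence model}
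\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel methods are often analyzed in a Gaussian sequence model, where one observes the alignment spectrum of the target in white noise. We determine exactly when this model is asymptotically equivalent to kernel regression with random design and Gaussian noise. For every kernel, design, noise level and ellipsoid of alignment spectra, we compute the monotone envelope of the Le Cam distance between the two models, up to universal constants and an additive $n^{-1/2}$. The answer is the Frobenius error of the empirical Gram matrix, maximized over the orthonormal systems that the class can excite at the noise level. No assumption is made on the eigenfunctions. For polynomial alignment, equivalence requires the optimal truncation level to be $o(\sqrt n)$, and it holds for every bounded kernel in the weakly-aligned and over-aligned regimes. On the unit ball of a bounded kernel, it holds for all designs if and only if the input space is totally bounded in the kernel metric. The last statement fails for logistic regression.
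\end{abstract}

\section{Introduction}

A recurring idea in the study of kernel methods is that a regression problem is described by two sequences: the eigenvalues of the kernel, and the coefficients of the target in the eigenbasis~\cite{canatar,cui}. Amini, Baumgartner and Feng~\cite{abf} call the second sequence the \emph{alignment spectrum}. For a fixed design, they express the risk of truncated kernel ridge regression (TKRR) exactly through the empirical versions of the two sequences. This is possible because a rotation turns fixed-design regression into a sequence model.

Alignment assumptions, however, concern the population eigenbasis. Under a random design, no rotation produces the population sequence model. That model is nevertheless a standard proxy for kernel regression~\cite{huang,zhang}, and it is known to predict the risk of particular estimators under conditions on the eigenfunctions~\cite{li}.

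In this paper, we ask when the proxy is correct for \emph{all} decision problems, and how large its error is. This error is the Le Cam distance between the two models. We give matching upper and lower bounds that hold for every kernel and every design.

\medskip\noindent\textbf{Our main contributions}
\begin{enumerate}[(i)]\itemsep=0ex
\item We determine the order of the Le Cam distance, in the sense of monotone envelopes, for an arbitrary ellipsoid in $L^2$ (Theorem~\ref{thm:main}). The bounds are non-asymptotic and their constants are universal. They give a necessary and sufficient condition for asymptotic equivalence, which can be written in terms of truncated moments of leverage functions (Proposition~\ref{prop:moments}).

\item For polynomial alignment, the distance is at least of order $\min(1,r_n/\sqrt n)$ for every kernel, where $r_n$ is the optimal truncation level. This order is attained for regular eigenfunctions. Among bounded kernels we identify three regimes, in which equivalence never holds, depends on the eigenfunctions, and always holds (Theorem~\ref{thm:poly}).

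\item We characterize the bounded kernels for which equivalence on the unit ball holds under every design. For Gaussian and Mat\'ern kernels, with design density proportional to $e^{-|x|^b}$, it holds if and only if $b>1$ (Theorem~\ref{thm:ball}).

\item We construct a continuous kernel on a compact space for which logistic regression is not equivalent to white noise under any link function (Proposition~\ref{prop:logistic}).
\end{enumerate}

The main difficulty is the lower bound, since a general kernel offers no local structure from which to build a hard decision problem. We use a convexity constraint instead. Data simulated from white noise cannot have a log-likelihood that is more concave than that of the white noise. Regression data violate this constraint in the directions that the design happens to oversample. We then show that the random part of the error of a Gram matrix cannot consist of undersampling alone.

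\medskip\noindent\textbf{Related work.}
Brown and Low~\cite{bl} proved the equivalence of univariate regression and white noise, and Brown and Zhang~\cite{bz} showed that it fails at smoothness $1/2$. Random designs were treated in~\cite{bclz} on an interval, and by Rei\ss~\cite{reiss} for periodic Sobolev classes under the uniform design on a cube. Meister~\cite{meister} covers functional linear regression, and Jirak, Meister and Rohde~\cite{jmr} cover additive models. The work~\cite{reiss} is closest to ours. The Frobenius error of a Gram matrix already appears in its upper bounds, and its random-design argument relies on fine properties of the Fourier basis. These papers give sufficient conditions or counterexamples for particular classes. Matching bounds for a nonparametric Le Cam distance are rare. Ray and Schmidt-Hieber~\cite{rsh} obtained them for density estimation on an interval with H\"older smoothness in $(1/2,1]$. Gaussian linear models with unrestricted parameters are compared in~\cite{ht,torgersen}.

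The minimax optimality of spectral truncation in the over-aligned regime is conjectured in~\cite{abf}. For source-condition classes, the optimal rates are available from~\cite{bm,dfh}. Our question is finer, since two models can share their minimax rates without being equivalent.

\section{Kernel regression and its sequence model}\label{sec:model}

Let $P$ be a probability measure, the \emph{design}, on a standard Borel space $\Xc$. Let $\Ker$ be a measurable kernel with separable reproducing kernel Hilbert space (RKHS) $\hil$ and $\int\Ker(x,x)\,dP<\infty$. Write $\mu_1\ge\mu_2\ge\dots>0$ for the nonzero eigenvalues of its integral operator, and $(e_i)$ for the eigenfunctions, orthonormal in $L^2(P)$. Given any sequence $a_1\ge a_2\ge\dots>0$, consider the targets
\[
\Fc=\Bigl\{f=\sum_i\xi_ie_i:\ \norm f_*^2:=\sum_i\xi_i^2/a_i\le1\Bigr\}.
\]
The sequence $(\xi_i)$ is the alignment spectrum of $f$. The choice $a_i=\mu_i^{2\gamma}$ is the source condition with the alignment exponent $\gamma$ of~\cite{abf}. For $\gamma=1/2$, the class $\Fc$ is the image in $L^2(P)$ of the unit ball of $\hil$, and $\norm f_*$ is the least $\hil$-norm of a version of $f$~\cite{ss}.

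We compare two experiments indexed by $f\in\Fc$:
\begin{align*}
\Ec_n:&\quad (x_i,y_i),\quad x_i\sim P,\quad y_i=f(x_i)+\sigma w_i,&& i=1,\dots,n,\\
\Gc_n:&\quad \xi_i+\sigma n^{-1/2}w_i,&& i=1,2,\dots
\end{align*}
Here all $x_i$ and $w_i$ are independent, $w_i\sim N(0,1)$, and $\sigma>0$. Multiplying the $i$th observation of $\Gc_n$ by $\mu_i(\mu_i+\lambda)^{-1}1\{i\le r\}$ gives an estimator whose risk is the TKRR formula of~\cite[Theorem~1]{abf}, with population quantities in place of empirical ones.

The deficiency of an experiment $(P_f)$ with respect to an experiment $(Q_f)$ is
\begin{equation}\label{eq:def}
\inf_R\sup_{f\in\Fc}\tv(RP_f,Q_f)=\sup_\pi\inf_R\int\tv(RP_f,Q_f)\,\pi(df).
\end{equation}
Here $R$ ranges over Markov kernels, which we call \emph{randomizations}, and $\pi$ ranges over finitely supported priors. The identity is the minimax theorem for deficiencies. It holds for dominated experiments on standard Borel spaces, such as ours~\cite{lecam,torgersen}.

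The Le Cam distance $\Delta_n$ is the larger of the two deficiencies between $\Ec_n$ and $\Gc_n$. For any loss with values in $[0,1]$, each procedure in one experiment has a counterpart in the other whose risk is within $\Delta_n$ at every target. The experiments are \emph{asymptotically equivalent} if $\Delta_n\to0$.

\medskip\noindent\textbf{Notation.}
We write $\norm\cdot_p$ for the norm of $L^p(P)$, $|\cdot|$ for the Euclidean norm and $\fro\cdot$ for the Frobenius norm. The positive part of a symmetric matrix $Z$ is $Z_+$. Total variation is normalized to lie in $[0,1]$, and $\ex[U;A]=\ex[U1_A]$. The relations $\lesssim$ and $\asymp$ hold up to constants, which are universal unless stated otherwise.

\section{Target alignment and the Le Cam distance}\label{sec:main}

We begin with the objects that determine the distance.

\begin{definition}
A finite orthonormal system $\psi=(\psi_1,\dots,\psi_r)^T$ in the closed span of $(e_i)$ is \emph{active} at sample size $n$ if
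\[
\sum_{k=1}^r\norm{\psi_k}_*^2\le n/\sigma^2.
\]
The set of active systems is $\Oc_n$. With $G_n(\psi)=\frac1n\sum_{i=1}^n\psi(x_i)\psi(x_i)^T$, let
\[
\rho_n(\psi)=\ex\min\bigl\{1,\fro{G_n(\psi)-I_r}\bigr\},\qquad L_n=\sup_{\psi\in\Oc_n}\rho_n(\psi).
\]
We set $L_n=0$ if $\Oc_n$ is empty.
\end{definition}

A system is active if the class has room for a signal at the noise level in all its directions at once. Indeed, the condition says that the target $\sigma n^{-1/2}\theta^T\psi$, with $\theta\sim N(0,I_r)$, has expected squared $*$-norm at most one. The $\psi_k$ need not be eigenfunctions.

\begin{theorem}[Order of the Le Cam distance]\label{thm:main}
For every kernel, design, sequence $(a_i)$, noise level and sample size,
\[
L_n\lesssim\Delta_n+n^{-1/2}\qquad\text{and}\qquad\Delta_n\lesssim\sup_{m\ge n}L_m+n^{-1/2},
\]
with universal constants. Consequently,
\begin{equation}\label{eq:envelope}
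\sup_{m\ge n}\Delta_m+n^{-1/2}\;\asymp\;\sup_{m\ge n}L_m+n^{-1/2},
\end{equation}
and the experiments are asymptotically equivalent if and only if $L_n\to0$.
\end{theorem}

The proof uses only the orthonormality of $(e_i)$. It therefore covers unbounded targets and heavy-tailed features, including functional linear regression with an arbitrary covariate law of finite second moment.

To evaluate $\rho_n(\psi)$, define the \emph{leverage function} $\ell_\psi(x)=|\psi(x)|^2$ and, with expectations over a single $x\sim P$,
\begin{equation}\label{eq:beta}
\beta_n(\psi)=\inf_{\tau\ge0}\Bigl\{\bigl(\tfrac1n\ex[\ell_\psi^2;\ell_\psi\le\tau]\bigr)^{1/2}+\fro{\ex[\psi\psi^T;\ell_\psi>\tau]}+\ex[\min(n,\ell_\psi);\ell_\psi>\tau]\Bigr\}.
\end{equation}

\begin{proposition}\label{prop:moments}
For every finite orthonormal system,
\[
\rho_n(\psi)+n^{-1/2}\asymp\min\{1,\beta_n(\psi)\}+n^{-1/2},\qquad \rho_n(\psi)^2\le\tfrac1n\ex\ell_\psi^2 .
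\]
\end{proposition}

The three terms of~\eqref{eq:beta} parallel those in the classical criterion for the weak law of large numbers. They measure the fluctuation of ordinary points, the information carried by points too rare to be sampled, and the effect of sampling such a point.

\subsection{Polynomial alignment}

The largest size of an active system is
\begin{equation}\label{eq:rn}
r_n=\max\Bigl\{r:\sum_{i\le r}a_i^{-1}\le n/\sigma^2\Bigr\}.
\end{equation}
Consider the polynomial model
\begin{equation}\label{eq:poly}
\mu_i\asymp i^{-\alpha},\qquad a_i=\mu_i^{2\gamma},\qquad\alpha>1,\ \gamma>0.
\end{equation}
Then $r_n\asymp(n/\sigma^2)^{1/(2\gamma\alpha+1)}$ for large $n/\sigma^2$. This is the truncation level prescribed for TKRR in~\cite[Theorem~2]{abf}.

\begin{theorem}\label{thm:poly}
For every kernel, design and sequence $(a_i)$,
\begin{equation}\label{eq:lower:r}
\Delta_n+n^{-1/2}\gtrsim\min(1,r_n/\sqrt n).
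\end{equation}
Now assume~\eqref{eq:poly}. The following hold once $n$ and $n/\sigma^2$ are large enough, with constants that do not depend on $n$ or $\sigma$.
\begin{enumerate}[(a)]
\item Let $2\gamma\alpha>1$. Suppose that $\norm f_4\lesssim\norm f_2$ on the span of $(e_i)$, or that $\norm{\sum_{i\le k}e_i^2}_\infty\lesssim k$ for all $k$. Then
\[
\Delta_n\asymp\min(1,r_n/\sqrt n).
\]
\item If $\gamma>1/2$ and the kernel is bounded, then
\[
\Delta_n^2\lesssim\sigma^{-2}(\sigma^2/n)^{(2\gamma-1)\alpha/(2\gamma\alpha+1)}.
\]
\end{enumerate}
\end{theorem}

The first condition in (a) holds for Gaussian features. The second holds for translation-invariant kernels on a torus with the uniform design. In these cases, equivalence holds exactly when $r_n=o(\sqrt n)$, even if $\sigma$ decreases with $n$.

For a bounded kernel and fixed $\sigma$, there are three regimes:
\begin{enumerate}\itemsep=0ex
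\item If $\gamma\le1/(2\alpha)$, equivalence never holds.
\item If $1/(2\alpha)<\gamma\le1/2$, the answer depends on the eigenfunctions. Equivalence holds under the conditions in (a). It fails for $\Ker(x,x')=1\{x=x'\}$ on $\mathbb N$ with $P\{i\}\propto i^{-\alpha}$, which has the same eigenvalue decay (Appendix~\ref{app:rest}).
\item If $\gamma>1/2$, equivalence always holds. This range consists of the weakly-aligned and over-aligned regimes of~\cite{abf}.
\end{enumerate}
In the third regime, all bounded kernels with the same eigenvalues give asymptotically equivalent experiments, once targets with the same alignment spectrum are identified. By (a), they are also equivalent to regression with Gaussian features, the model used in~\cite{cui}.

\subsection{The just-aligned regime}

We next consider targets that are only known to lie in the unit ball of $\hil$. No decay rate is assumed for the eigenvalues. The kernel (pseudo)metric is $d(x,x')=\norm{\Ker(\cdot,x)-\Ker(\cdot,x')}_\hil$.

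\begin{theorem}\label{thm:ball}
Let the kernel be bounded, let $a_i=\mu_i$, and fix $\sigma$.
\begin{enumerate}[(a)]
\item For a given design, $\Delta_n\to0$ if and only if $\sup_{\psi\in\Oc_n}\ex\ell_\psi^2=o(n)$.
\item We have $\Delta_n\to0$ for every design if and only if $(\Xc,d)$ is totally bounded.
\item Let $\Ker$ be a Gaussian or Mat\'ern kernel on a Euclidean space, and let $P$ have density proportional to $e^{-|x|^b}$, $b>0$. Then $\Delta_n\to0$ if and only if $b>1$.
\end{enumerate}
\end{theorem}

Part (b) applies to every continuous kernel on a compact metric space, however singular the design. Part (c) shows that smoothness alone is not enough: equivalence fails for the Gaussian kernel under a Laplace design.

\subsection{Classification}

The extension to the logistic loss is raised as a question in~\cite{abf}. Suppose that $y_i\in\{0,1\}$ and $\pr(y_i=1\mid x_i)=1/(1+e^{-f(x_i)})$. The natural Gaussian counterpart is white noise of level $n^{-1/2}$ in $L^2(P)$ with drift $V\circ f$, for a link function $V$. Grama and Nussbaum~\cite{gn} proved such an equivalence for H\"older classes on a regular grid, with the variance-stabilizing link. The analogue of Theorem~\ref{thm:ball}(b), however, is false.

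\begin{proposition}\label{prop:logistic}
There are a continuous kernel on a compact metric space and a design with the following property. For every link $V$, the Le Cam distance between logistic regression and white noise with drift $V\circ f$, over the unit ball of $\hil$, has limit superior at least $1/2$.
\end{proposition}

\section{Conclusion}

Whether the alignment spectrum describes a regression problem completely is decided by one quantity, the Gram matrix error on active systems. The eigenvalues impose a necessary condition, that the optimal truncation level be $o(\sqrt n)$. The eigenfunctions enter through the leverage of active systems. For bounded kernels, any alignment exponent above $1/2$ makes their effect vanish.

\medskip\noindent\textbf{Limitations and extensions.}
Theorem~\ref{thm:main} is for Gaussian noise of known variance. Proposition~\ref{prop:logistic} shows that classification needs a different criterion, which we have not determined. The randomizations depend on $P$, and they are explicit only for a given prior. Relation~\eqref{eq:envelope} compares monotone envelopes, so it need not give the order of $\Delta_n$ when $L_m$ rises after $m=n$. Finally, the Le Cam distance compares what can be achieved in two experiments. It does not describe the behavior of a fixed algorithm.

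\section{Proofs}

This section proves Theorem~\ref{thm:main} and Proposition~\ref{prop:moments}, using a matrix lemma whose proof is in Appendix~\ref{app:gram}. The other results are proved in Appendix~\ref{app:rest}. Replacing $f$ by $f/\sigma$ and $a_i$ by $a_i/\sigma^2$, we assume in this section that $\sigma=1$.

\begin{lemma}\label{lem:gram}
Let $p_0=10^{-6}$. There is a universal $c_0\in(0,1)$ with the following property. Let $\psi$ be a finite orthonormal system, $Z=G_n(\psi)-I$, and $n^{-1/2}\le\varepsilon\le c_0$. Suppose that
\begin{enumerate}[(i)]\itemsep=0ex
\item $\ex\min(1,\fro{Z_+})\le\varepsilon$;
\item $\pr\{\tr(AZ)<-\varepsilon\}\le p_0$ for every deterministic $A\succeq0$ with $\fro A=1$.
\end{enumerate}
Then $\beta_n(\psi)\lesssim\varepsilon$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
For a level $\tau$, write
\begin{equation}\label{eq:split}
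G_n(\psi)-I=W'+W'',\qquad W''=\frac1n\sum_i\psi(x_i)\psi(x_i)^T1\{\ell_\psi(x_i)>\tau\}.
\end{equation}
By the bias--variance decomposition and the subadditivity of $\min(1,\cdot)$, for every $t>0$,
\begin{equation}\label{eq:split:bounds}
\begin{aligned}
\ex\fro{W'}^2&\le\tfrac1n\ex[\ell_\psi^2;\ell_\psi\le\tau]+\fro{\ex[\psi\psi^T;\ell_\psi>\tau]}^2,\\
\ex\min(1,t\fro{W''})&\le t\,\ex[\min(n/t,\ell_\psi);\ell_\psi>\tau].
\end{aligned}
\end{equation}
Taking $t=1$ gives $\rho_n(\psi)\le\beta_n(\psi)$. Taking $\tau=\infty$ gives $\rho_n(\psi)^2\le\ex\ell_\psi^2/n$.

Conversely, put $\varepsilon=\rho_n(\psi)/p_0+n^{-1/2}$. If $\varepsilon>c_0$, there is nothing to prove. Otherwise Lemma~\ref{lem:gram} applies: condition (i) is immediate, and (ii) follows from Markov's inequality.
\end{proof}

\subsection{The upper bound}

For $M\succeq0$, let $\Sc_M$ be the experiment of observing $S\sim N(M\theta,M)$. We first compare two such experiments.

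\begin{lemma}\label{lem:gauss}
Let $B=\diag(b_k)\succ0$ and $M=B^{1/2}(I+W)B^{1/2}\succeq0$, and put
\[
q^2=\sum_{k,l}\min(1,b_k,b_l)\,W_{kl}^2 .
\]
There are randomizations from $\Sc_M$ to $\Sc_B$ and from $\Sc_B$ to $\Sc_M$, measurable in $M$, whose total variation errors average to $\lesssim\min(1,q)$ under every prior with $\ex\theta\theta^T=I$.
\end{lemma}

\begin{proof}
We may assume $q\le1/2$. Let $Z=(I+B)^{-1/2}(M-B)(I+B)^{-1/2}$. Since
\[
Z_{kl}^2=\frac{b_kb_l\,W_{kl}^2}{(1+b_k)(1+b_l)}\le\min(1,b_k+b_l)\min(1,b_k,b_l)\,W_{kl}^2,
\]
we have
\begin{equation}\label{eq:Z:bounds}
\fro Z\le q,\qquad\sum_{k,l}\frac{Z_{kl}^2}{b_k+b_l}\le q^2 .
\end{equation}

First take $\theta\sim N(0,I)$ and let $\vartheta=(I+B)^{1/2}\theta$. In $\Sc_M$, the posterior of $\vartheta$ is $N(U_M,(I+Z)^{-1})$, where $U_M=(I+B)^{1/2}(I+M)^{-1}S$ is a one-to-one function of $S$. The marginal law of $U_M$ is $N(0,A)$ with
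\[
A=I+B-(I+Z)^{-1}=B+Z-Z^2(I+Z)^{-1}.
\]
In $\Sc_B$, the posterior is $N(U_B,I)$ and $U_B\sim N(0,B)$.

We couple the two posterior means by $U_M=B^{-1/2}(B^{1/2}AB^{1/2})^{1/2}B^{-1/2}U_B$. The variational formula for the Bures--Wasserstein distance~\cite{bjl} gives
\begin{align*}
\ex|U_M-U_B|^2&=\tr A+\tr B-2\tr(B^{1/2}AB^{1/2})^{1/2}\\
&=\sup_{Q\succ0}\bigl\{\tr A(I-Q)+\tr B(I-Q^{-1})\bigr\}.
\end{align*}
We bound this by a version of the comparison between the Bures distance and the $\chi^2$ divergence, familiar from quantum information. For $x>0$, the number $y=\min\{1,2(x^{-1/2}-1)\}$ satisfies
\[
|y|\le2,\qquad1-x\le y,\qquad1-x^{-1}\le-y-y^2/4 .
\]
Applying this to the eigenvalues of $Q$ shows that
\[
\ex|U_M-U_B|^2\le\sup_Y\bigl\{\tr(A-B)Y-\tfrac14\tr BY^2\bigr\},
\]
where $Y$ is symmetric with operator norm at most $2$. By~\eqref{eq:Z:bounds}, we have $|\tr Z^2(I+Z)^{-1}Y|\le4q^2$ and
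\[
\tr ZY-\tfrac14\tr BY^2=\sum_{k,l}\Bigl(Z_{kl}Y_{kl}-\frac{b_k+b_l}8Y_{kl}^2\Bigr)\le2q^2 .
\]
Hence $\ex|U_M-U_B|^2\le6q^2$.

Let $R$ draw $U_B$ from its conditional law given $U_M$ in this coupling. The output has the correct marginal law. By data processing, the Kullback--Leibler divergence from the simulated joint law of $(\vartheta,U_B)$ to the genuine one is at most
\[
\ex\kl\bigl(N(U_M,(I+Z)^{-1})\,\big\|\,N(U_B,I)\bigr)\lesssim\ex|U_M-U_B|^2+\fro Z^2\lesssim q^2 .
\]
The two joint laws have the same $\vartheta$-marginal. Their divergence is therefore the average over $\theta\sim N(0,I)$ of the divergence between the simulated and genuine laws given $\theta$.

These conditional laws are Gaussian, with means linear in $\theta$ and covariances free of $\theta$. Their divergence is finite for almost every $\theta$, so it equals a constant plus a quadratic form in $\theta$. Its average is thus the same under every prior with $\ex\theta\theta^T=I$. Pinsker's and Jensen's inequalities give the claim. The reverse direction follows by exchanging the roles of $U_M$ and $U_B$, since $\frac12I\preceq I+Z\preceq\frac32I$.
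\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $\varepsilon=\sup_{m\ge n}L_m+n^{-1/2}$, which we may assume to be small. By~\eqref{eq:def}, it suffices to consider a finitely supported prior $\pi$ on $\Fc$.

Diagonalize the second-moment operator of $\pi$ on $L^2(P)$. This gives a finite orthonormal system $\psi$ and numbers $b_k>0$ such that, under $\pi$,
\[
f=\sum_k\theta_k\sqrt{b_k/n}\,\psi_k,\qquad\ex\theta\theta^T=I,\qquad\frac1n\sum_kb_k\norm{\psi_k}_*^2=\ex\norm f_*^2\le1 .
\]
On the span of $\psi$, sufficiency reduces $\Gc_n$ to $\Sc_B$. Given the design points, it reduces $\Ec_n$ to $\Sc_M$ with $W=G_n(\psi)-I$. The design points can be simulated without knowing $f$. By Lemma~\ref{lem:gauss}, it remains to show that $\ex\min(1,q)\lesssim\varepsilon$.

For $j\ge0$, let $\psi^{(j)}$ consist of the $\psi_k$ with $b_k>2^{-j-1}$, and let $W_j=G_n(\psi^{(j)})-I$. Then
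\[
q^2\le\sum_{j\ge0}2^{-j}\fro{W_j}^2 .
\]
Define
\[
u_j=\Bigl\lceil2^{j/2}+\frac1n\sum_{k:\,b_k>2^{-j-1}}\norm{\psi_k}_*^2\Bigr\rceil .
\]
The sum of $2^{-j}$ over all $j$ with $2^{-j}<2b_k$ is at most $4b_k$. Hence $\sum_j2^{-j}u_j\lesssim1$.

The system $\psi^{(j)}$ is active at sample size $nu_j\ge n$. Proposition~\ref{prop:moments} gives $\beta_{nu_j}(\psi^{(j)})\lesssim\varepsilon$. Choose a level $\tau_j$ that achieves this bound in~\eqref{eq:beta}, and split $W_j=W_j'+W_j''$ as in~\eqref{eq:split}. Since $2^{j/2}n\le nu_j$, the bounds~\eqref{eq:split:bounds} give
\[
\ex\fro{W_j'}^2\lesssim u_j\varepsilon^2,\qquad\ex\min(1,2^{-j/2}\fro{W_j''})\lesssim2^{-j/2}\varepsilon .
\]
Therefore
\[
\ex\min(1,q)\le\Bigl(\sum_j2^{-j}\ex\fro{W_j'}^2\Bigr)^{1/2}+\sum_j\ex\min(1,2^{-j/2}\fro{W_j''})\lesssim\varepsilon .\qedhere
\]
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
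Fix $\psi\in\Oc_n$ of size $r$ and let $Z=G_n(\psi)-I$. Let $\delta=\Delta_n+n^{-1/2}$, which we may assume to be small. We verify the two conditions of Lemma~\ref{lem:gram} with $\varepsilon$ a constant multiple of $\delta$. This gives $\rho_n(\psi)\le\beta_n(\psi)\lesssim\delta$, as required.

For $\theta\in\reals^r$ let $f_\theta=n^{-1/2}\theta^T\psi$, and let $\Omega=\{\theta:f_\theta\in\Fc\}$. Both experiments are defined for all $\theta\in\reals^r$. In each, the likelihood ratio of $f_\theta$ to $0$ has the form
\begin{equation}\label{eq:lik}
\exp\bigl(\theta^TS-\tfrac12\theta^TM\theta\bigr),
\end{equation}
where $S$ and $M$ are functions of the data. We have $M=I$ in $\Gc_n$ and $M=I+Z$ in $\Ec_n$. In both cases, the law of $M$ does not depend on $\theta$.

\medskip\noindent\textbf{Step 1: a three-point inequality.}
Take one experiment as the input, with data $\omega$ and matrix $M$. Take the other as the output, with data $z$ and matrix $M'$. Choose a randomization from input to output whose error is at most $\delta$ on $\Fc$. Let $\tilde g_\theta$ and $g_\theta$ be the simulated and genuine densities of $z$, with respect to the sum of the two laws at $\theta=0$.

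If $\kappa(d\omega\mid z)$ is the conditional law of the input given the simulated output at $\theta=0$, we can take
\[
\tilde g_\theta(z)=\tilde g_0(z)\int\exp\bigl(\theta^TS-\tfrac12\theta^TM\theta\bigr)\,\kappa(d\omega\mid z).
\]
For $\eta\in\reals^r$, the Cauchy--Schwarz inequality and~\eqref{eq:lik} give
\[
\sqrt{\tilde g_{\theta+\eta}\,\tilde g_{\theta-\eta}}\ge\tilde g_\theta\;\ex_\theta\bigl[e^{-\eta^TM\eta/2}\mid z\bigr],\qquad\sqrt{g_{\theta+\eta}\,g_{\theta-\eta}}=g_\theta\,e^{-\eta^TM'\eta/2}.
\]
Here $\ex_\theta[\,\cdot\mid z]$ integrates over the input given the simulated output. Put $\Lambda_\theta(z)=|\log(\tilde g_\theta(z)/g_\theta(z))|$, with the value $\infty$ if either density is $0$ or $\infty$. With $\Sigma=\Lambda_{\theta+\eta}+\Lambda_{\theta-\eta}+2\Lambda_\theta$, we obtain
\begin{equation}\label{eq:three}
e^{\Sigma/2}\ge\ex_\theta\bigl[\exp\bigl(\tfrac12\eta^T(M'-M)\eta\bigr)\mid z\bigr].
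\end{equation}

\medskip\noindent\textbf{Step 2: random choice of the three points.}
Let $c=p_0/2400$. Under a law $\Q$, draw $\theta\sim N(0,c^2I)$ and $z\sim g_\theta$. Since $\psi$ is active, Markov's inequality gives $\Q(\theta\notin\Omega)\le c^2$. The same bound holds given $M'$, which is independent of $\theta$. As $\min(1,|x|)\le2|e^x-1|$,
\begin{equation}\label{eq:Lambda}
\ex_\Q[\min(1,\Lambda_\theta(z));\theta\in\Omega]\le4\delta .
\end{equation}

Given $z$, the vector $\theta$ is Gaussian with precision $\Pi=c^{-2}I+M'$. Let $H\succeq0$ be a function of $M'$ such that
\begin{equation}\label{eq:H}
\fro{\Pi^{1/2}H\Pi^{1/2}}\le c,
\end{equation}
and draw $\eta\sim N(0,H)$ given $(\theta,z)$. The pairs $(\theta+\eta,z)$ and $(\theta-\eta,z)$ have a common law. Let $\phi$ be its density with respect to the law of $(\theta,z)$.

By~\eqref{eq:H} and Pinsker's inequality, the laws of $\theta\pm\eta$ and $\theta$ given $z$ are within $c$ in total variation. Given $M'$, each shifted pair therefore has $\phi>2$ with probability at most $2c$, and has its first coordinate outside $\Omega$ with probability at most $c^2+c$.

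Let $\mathcal B$ be the event that $\theta$ and $\theta\pm\eta$ lie in $\Omega$ and that $\phi(\theta\pm\eta,z)\le2$. Applying~\eqref{eq:Lambda} at each of the three points gives
\begin{equation}\label{eq:good}
\Q(\mathcal B^c\mid M')\le9c,\qquad\ex_\Q[\min(1,\Sigma);\mathcal B]\le24\delta .
\end{equation}

\medskip\noindent\textbf{Step 3: condition (i).}
Take $\Gc_n$ as the input and $\Ec_n$ as the output. Then~\eqref{eq:three} reads $\Sigma\ge\eta^TZ\eta$. The matrices $\Pi$ and $Z$ commute. Put $Y=\Pi^{-1}Z_+$ and $H=c\,\Pi^{-1}Y/\fro Y$, with $H=0$ if $Y=0$. This satisfies~\eqref{eq:H}.

Given $Z$, the variable $\eta^TZ\eta$ is a nonnegative Gaussian quadratic form with mean $c\fro Y$. Its second moment is at most three times its squared mean. By the Paley--Zygmund inequality, it is at least half its mean with probability at least $1/12$. Since $9c\le1/24$, \eqref{eq:good} gives $\ex\min(1,\fro Y)\lesssim\delta$.

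A positive eigenvalue $x$ of $Z$ corresponds to the eigenvalue $x/(c^{-2}+1+x)\gtrsim\min(1,x)$ of $Y$. Hence
\begin{equation}\label{eq:positive}
\ex\min(1,\fro{Z_+})\lesssim\delta .
\end{equation}

\medskip\noindent\textbf{Step 4: condition (ii).}
Take $\Ec_n$ as the input and $\Gc_n$ as the output. Fix $A\succeq0$ with $\fro A=1$. Put $H=c'A$ with $c'=c/(c^{-2}+1)$, so that~\eqref{eq:H} holds.

Let $\pr$ be the joint law of $(\theta,\omega,z,\eta)$ when $z$ is simulated from $\omega$. Here $\theta\sim N(0,c^2I)$, and $\eta\sim N(0,H)$ is independent of $(\theta,\omega,z)$. If a $[0,1]$-valued function of $(\theta,z,\eta)$ vanishes for $\theta\notin\Omega$, its expectations under $\pr$ and $\Q$ differ by at most $\delta$. By~\eqref{eq:good},
\[
\pr(\mathcal B^c)\le9c+\delta\le p_0/120,\qquad\ex_\pr[\min(1,\Sigma);\mathcal B]\le25\delta .
\]

Let $U=-\eta^TZ\eta/2$, and let $\bar U$ be $U$ clipped to $[-1,1]$. Since $\bar U\le e^U-1$, inequality~\eqref{eq:three} yields
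\[
\ex_\pr[\bar U\mid\theta,z,\eta]\le\min(1,e^{\Sigma/2}-1)\le\min(1,\Sigma).
\]
Thus $\ex_\pr[\bar U;\mathcal B]\le25\delta$. The negative part of $\bar U$ is at most $\min(1,\eta^TZ_+\eta)$. By Jensen's inequality and~\eqref{eq:positive}, its expectation is $\lesssim\delta$. It follows that
\begin{equation}\label{eq:Uplus}
\ex_\pr[\min(1,U_+);\mathcal B]\lesssim\delta .
\end{equation}

Given $Z$, the variable $U$ is a Gaussian quadratic form with mean $-c'\tr(AZ)/2$. Such a form has kurtosis at most $15$, so it is at least its mean with probability at least $1/60$. Suppose that $\pr\{\tr(AZ)<-t\}>p_0$ for some $t\in(0,1]$. Then the event $\{U>c't/2\}\cap\mathcal B$ has probability at least $p_0/120$, and~\eqref{eq:Uplus} forces $t\lesssim\delta$. So condition (ii) holds when $\varepsilon$ is a large enough constant multiple of $\delta$.
\end{proof}

\appendix

\section{One-sided deviations of Gram matrices}\label{app:gram}

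The quantity $\fro{Z_+}$ is the distance from $Z$ to the cone of negative semidefinite matrices. It is therefore $1$-Lipschitz in the Frobenius norm and increasing in the semidefinite order.

We first show that at least half of the variance of a Poissonized Gram matrix lies in its positive part. The sign property of trace functions used in the proof is the elementary rank-one case of a theorem of Hein\"avaara~\cite{hein}.

\begin{lemma}\label{lem:poisson}
Let $X,X_1,X_2,\dots$ be i.i.d.\ bounded positive semidefinite matrices of rank at most one, and let $\nu$ be an independent Poisson variable with mean $n$. Then $\widetilde Z=\sum_{i\le\nu}X_i-n\ex X$ satisfies
\[
\ex\fro{\widetilde Z_+}^2\ge\tfrac12\ex\fro{\widetilde Z}^2=\tfrac n2\ex\fro X^2 .
\]
\end{lemma}

\begin{proof}
For $\epsilon>0$, let $g$ be the odd function with $g'(y)=2\sqrt{y^2+\epsilon^2}$, and put $\Gamma(Y)=\tr g(Y)$. Fix a symmetric $Y$ and a vector $u$. The function $x\mapsto\Gamma(Y+xuu^T)$ has derivative $u^Tg'(Y+xuu^T)u$. By the Daleckii--Krein formula~\cite{bhatia}, its third derivative is
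\[
2\sum_{j,k,l}u_j^2u_k^2u_l^2\;g'[y_j,y_k,y_l].
\]
Here the $y_j$ are the eigenvalues of $Y+xuu^T$, the $u_j$ are the coordinates of $u$ in an eigenbasis, and the brackets denote second divided differences. The sum is nonnegative because $g'$ is convex. So the first derivative is convex, and integrating it over $[-1,1]$ gives
\begin{equation}\label{eq:skew}
\Gamma(Y+X)-\Gamma(Y-X)\ge2\tr(g'(Y)X).
\end{equation}

Let $(Z_t)$ and $(Z_t')$ be independent compensated compound Poisson processes with rate $n$ and jumps distributed as $X$. Put $Y_t=Z_t-Z'_{1-t}$. Subtracting the generator of $-Z'$ from that of $Z$ gives
\[
\frac d{dt}\ex\Gamma(Y_t)=n\,\ex\bigl[\Gamma(Y_t+X)-\Gamma(Y_t-X)-2\tr(g'(Y_t)X)\bigr]\ge0,
\]
with $X$ independent of $Y_t$. Hence $\ex\Gamma(\widetilde Z)\ge\ex\Gamma(-\widetilde Z)=-\ex\Gamma(\widetilde Z)$. As $\epsilon\to0$, we have $g(y)\to y|y|$, so $\Gamma(\widetilde Z)\to2\fro{\widetilde Z_+}^2-\fro{\widetilde Z}^2$. Dominated convergence completes the proof.
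\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gram}]
Since $n\ge c_0^{-2}$, we may take $n$ larger than any fixed constant. Let $h=\psi/\sqrt n$ and $v=|h|^2$, and write $h_i$ and $v_i$ for their values at $x_i$.

The function $t\mapsto n\ex\min(1,v^2/t^2)$ is continuous on $(0,\infty)$ and decreases from $nP(v>0)$ to $0$. If $nP(v>0)\le1/2$, then $Z=-I$ with probability at least $1/2$, contrary to (ii). So the function equals $1/2$ at some $T>0$. Call a point \emph{heavy} if $v>T$, and put
\[
s^2=n\ex[v^2;v\le T],\qquad p=nP(v>T),\qquad D=n\ex[hh^T;v>T].
\]
Then $s^2/T^2+p=1/2$. Taking $\tau=nT$ in~\eqref{eq:beta}, it suffices to prove
\begin{equation}\label{eq:goal}
T+\fro D\lesssim\varepsilon,\qquad n\ex[\min(1,v);v>T]\lesssim\varepsilon .
\end{equation}

Let $X_i=h_ih_i^T1\{v_i\le T\}$ and $Z^0=\sum_i(X_i-\ex X_i)$. We have
\[
Z=Z^0-D+\sum_{i:\,v_i>T}h_ih_i^T,\qquad\ex\fro{Z^0}^2\le s^2 .
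\]
Since $0\preceq I-D=n\ex X_1\preceq I$, we also have
\begin{equation}\label{eq:light}
\max\bigl(\fro{I-D},\fro{I-D}^2\bigr)\le\tr(I-D)\le\sqrt n\,s .
\end{equation}
We prove the first bound in~\eqref{eq:goal} in three cases.

\medskip\noindent\emph{Case 1: $\fro D\ge T/80$.}
Let $A=D/\fro D$. With probability at least $1-p\ge1/2$, no sample point is heavy. Given this event, the points are i.i.d.\ and $Z$ has mean $-D+\frac p{n-p}(I-D)$. By~\eqref{eq:light}, the conditional mean of $\tr(AZ)$ is at most
\[
-\fro D+s/\sqrt n\le-\tfrac34\fro D .
\]
Its conditional variance is at most $2s^2\le T^2\le6400\fro D^2$. Cantelli's inequality gives
\[
\pr\{\tr(AZ)<-\fro D/2\}\ge\frac1{2(1+16\cdot6400)}>p_0 .
\]
By (ii), $\fro D\le2\varepsilon$, and hence $T\le160\varepsilon$.

\medskip\noindent\emph{Case 2: $\fro D<T/80$ and $s\le T/10$.}
Now $p\ge0.49$, so a heavy point occurs with probability at least $1-e^{-p}>0.38$. Also $\pr(\fro{Z^0}>T/2)\le0.04$. With probability at least $1/3$, the largest eigenvalue of $Z$ is therefore at least $T-T/2-T/80\ge T/3$. By (i), $T\lesssim\varepsilon$.

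\medskip\noindent\emph{Case 3: $\fro D<T/80$ and $s>T/10$.}
If $s\le50/\sqrt n$, then $T\lesssim\varepsilon$. Otherwise, extend the sequence $(X_i)$ and form $\widetilde Z$ as in Lemma~\ref{lem:poisson}. Conditioning on $\nu$ and using~\eqref{eq:light},
\[
\ex\fro{\widetilde Z-Z^0}^2\le\frac{s^2}n\,\ex|\nu-n|+\frac{\fro{I-D}^2}n\le\frac{s^2+s}{\sqrt n}\le\frac{s^2}{25}.
\]
Lemma~\ref{lem:poisson} then gives $(\ex\fro{Z^0_+}^2)^{1/2}\ge s/\sqrt2-s/5\ge s/2$. Expanding the fourth moment,
\[
\ex\fro{Z^0}^4\le3s^4+4T^2s^2\lesssim s^4 .
\]
By the Paley--Zygmund inequality, $\fro{Z^0_+}\ge s/4$ with probability bounded below by a universal constant. Since $Z\succeq Z^0-D$ and $\fro D<s/8$, we have $\fro{Z_+}\ge s/8$ on this event. By (i), $s\lesssim\varepsilon$, and hence $T\lesssim\varepsilon$.

\medskip
It remains to prove the second bound in~\eqref{eq:goal}. Let $T'=6T+2\fro D\lesssim\varepsilon$. Let $\mathcal A_i$ be the event that no point other than $x_i$ is heavy and that $\fro{\sum_{k\ne i}(X_k-\ex X_k)}\le2s$. This event is independent of $x_i$, and its probability is at least $1/4$.

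The events $\mathcal A_i\cap\{v_i>T'\}$ are disjoint. As $\fro{\ex X_i}\le s$, on the $i$th of them we have
\[
\fro{Z_+}\ge v_i-3s-\fro D\ge v_i/2 .
\]
Condition (i) therefore gives $n\ex[\min(1,v);v>T']\le8\varepsilon$. Finally, $n\ex[v;T<v\le T']\le pT'\lesssim\varepsilon$.
\end{proof}

\section{Remaining proofs}\label{app:rest}

For a finite orthonormal system $\psi$, let $\Psi_x=\sum_k\psi_k(x)\psi_k$. Then
\begin{equation}\label{eq:Psi}
\Psi_x(x)=\norm{\Psi_x}_2^2=\ell_\psi(x),\qquad\int\norm{\Psi_x}^2\,dP(x)=\sum_k\norm{\psi_k}^2,
\end{equation}
where the last identity holds for every Hilbert norm on the span of $\psi$.

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
For a system of size $r$, the numbers $c_i=\sum_k\langle\psi_k,e_i\rangle^2$ lie in $[0,1]$ and sum to $r$. Hence $\sum_k\norm{\psi_k}_*^2=\sum_ic_i/a_i\ge\sum_{i\le r}1/a_i$, with equality for $(e_1,\dots,e_r)$. This proves~\eqref{eq:rn}.

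Splitting $r=\ex\ell_\psi$ at a level $\tau$ and using the Cauchy--Schwarz inequality gives $r\le(\sqrt n+\sqrt r)\beta_n(\psi)$. So $\beta_n(\psi)\ge\frac12\min(1,r/\sqrt n)$. Proposition~\ref{prop:moments} and Theorem~\ref{thm:main} now yield~\eqref{eq:lower:r}. When $n$ and $r_n$ are large, the term $n^{-1/2}$ can be dropped, which gives the lower bound in (a).

For the upper bounds, let $m\ge n$ and $\psi\in\Oc_m$. Under the first condition in (a), Minkowski's inequality gives $\ex\ell_\psi^2\lesssim r_m^2$. Hence $L_m\lesssim r_m/\sqrt m$ by Proposition~\ref{prop:moments}.

In the other cases, put $\lambda=\sigma^2r_m/m\asymp r_m^{-2\gamma\alpha}$ and $\Phi=\norm{\sum_i\min(a_i,\lambda)e_i^2}_\infty$. By the Cauchy--Schwarz inequality, outside a null set that does not depend on $f$,
\[
f(x)^2\le\Phi\,\bigl(\norm f_*^2+\norm f_2^2/\lambda\bigr).
\]
Apply this to $f=\Psi_x$ and integrate, using~\eqref{eq:Psi}. This gives $\ex\ell_\psi^2\le\Phi\,(m/\sigma^2+r_m/\lambda)$, so $L_m^2\le2\Phi/\sigma^2$.

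Under the second condition in (a), summation by parts gives $\Phi\lesssim\sum_i\min(a_i,\lambda)\lesssim\lambda r_m$. Again $L_m^2\lesssim r_m^2/m$.

In (b), we have $\min(\mu_i^{2\gamma},\lambda)\le\mu_i\lambda^{1-1/(2\gamma)}$, and $\sum_i\mu_ie_i(x)^2\le\Ker(x,x)$ almost everywhere. Therefore
\[
L_m^2\lesssim\sigma^{-2}\lambda^{1-1/(2\gamma)}\asymp\sigma^{-2}(\sigma^2/m)^{(2\gamma-1)\alpha/(2\gamma\alpha+1)}.
\]
Each of these bounds on $L_m^2$ decreases in $m$ up to constants, and is $\gtrsim1/m$. Theorem~\ref{thm:main} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
Constants here may depend on the kernel, the design and $\sigma$. We represent each $\psi_k$ by its version of least $\hil$-norm. For $\psi\in\Oc_n$,
\begin{equation}\label{eq:bounded}
\ell_\psi(x)\le\Ker(x,x)\,n/\sigma^2\lesssim n .
\end{equation}

\noindent\textbf{Proof of part (a).}
Sufficiency follows from Proposition~\ref{prop:moments} and Theorem~\ref{thm:main}. Conversely, these results show that $\Delta_n\to0$ implies $\sup_{\psi\in\Oc_n}\beta_n(\psi)\to0$. By~\eqref{eq:bounded}, $\ell_\psi^2/n\lesssim\min(n,\ell_\psi)$. Hence $\ex\ell_\psi^2/n\lesssim\beta_n(\psi)^2+\beta_n(\psi)$, which proves (a).

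\medskip\noindent\textbf{Two consequences of part (a).}
First, equivalence fails if the unit ball of $\hil$ contains functions $f_j$ with
\begin{equation}\label{eq:spikes}
0<\norm{f_j}_2\to0,\qquad\norm{f_j}_4^4\gtrsim\norm{f_j}_2^2 .
\end{equation}
Indeed, $\psi=f_j/\norm{f_j}_2$ is active at $n=\lceil\sigma^2/\norm{f_j}_2^2\rceil$ and satisfies $\ex\psi^4\gtrsim n$. Indicators of single points satisfy~\eqref{eq:spikes} for the kernel $1\{x=x'\}$ on $\mathbb N$. This settles the example after Theorem~\ref{thm:poly} for $\gamma=1/2$. For smaller $\gamma$ the class is larger, since $\mu_i=P\{i\}\le1$.

Second, let $q_\delta(x)=P\{x':d(x,x')\le\delta\}$. Equivalence holds if, for every $\delta>0$,
\begin{equation}\label{eq:mass}
F_\delta(t):=P\{x:q_\delta(x)\le t\}=o(t)\qquad\text{as }t\to0 .
\end{equation}
To see this, average $f\in\hil$ over the $\delta$-ball around $x$. This gives
\[
|f(x)|\le\delta\norm f_\hil+\norm f_2/\sqrt{q_\delta(x)} .
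\]
Taking $f=\Psi_x$ and using~\eqref{eq:Psi}, we get $\ell_\psi(x)\le2\delta\norm{\Psi_x}_\hil+1/q_\delta(x)$. Together with~\eqref{eq:bounded} and~\eqref{eq:Psi}, this shows that, uniformly over $\Oc_n$,
\[
\frac1n\ex\ell_\psi^2\lesssim\delta^2+n\ex\min\{1,(nq_\delta)^{-2}\}=\delta^2+2\int_1^\infty\frac{F_\delta(u/n)}{u/n}\,\frac{du}{u^2}.
\]
The integral tends to zero by dominated convergence. Since $\delta$ is arbitrary, (a) applies.

\medskip\noindent\textbf{Proof of part (b).}
If $(\Xc,d)$ is totally bounded, cover it by finitely many balls of radius $\delta/2$. Almost every $x$ lies in one of positive mass. So $q_\delta$ is almost surely bounded below by a positive constant, and~\eqref{eq:mass} holds.

Suppose instead that $(\Xc,d)$ is not totally bounded. The set $\{\Ker(\cdot,x)\}$ is bounded in $\hil$, so there is $\delta>0$ such that no finite-dimensional subspace is within $\delta$ of all its elements. Choose points $t_1,t_2,\dots$ such that $\Ker(\cdot,t_j)$ is at distance at least $\delta$ from the span of its predecessors. Let $f_j$ be its normalized component orthogonal to that span. Then $f_j(t_i)=0$ for $i<j$, $f_j(t_j)\ge\delta$, and $|f_j|\lesssim1$. For the design $P\{t_j\}=2^{-j}$, we have $\norm{f_j}_2^2\asymp\norm{f_j}_4^4\asymp2^{-j}$, so~\eqref{eq:spikes} holds.

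\medskip\noindent\textbf{Proof of part (c).}
Let $b>1$. Every $\delta$-ball in the kernel metric contains the concentric Euclidean ball of some fixed radius $2\varrho$. For large $|x|$, this gives $q_\delta(x)\ge c_\delta\exp\{-(|x|-\varrho)^b\}$. Also, $q_\delta$ is bounded below on compact sets. For small $t$, put $y=(\log(c_\delta/t))^{1/b}$. In dimension $k$,
\[
F_\delta(t)\le P(|x|\ge y+\varrho)\lesssim y^k\exp(-y^b-b\varrho y^{b-1})=o(t).
\]
Thus~\eqref{eq:mass} holds.

Let $b\le1$. Choose $g\in\hil$ of unit norm: a multiple of $\Ker(\cdot,0)$ for the Gaussian kernel, and a smooth compactly supported function for the Mat\'ern kernel. Its translates $g_y=g(\cdot-y)$ also have unit norm. Since $\bigl||x|^b-|y|^b\bigr|\le|x-y|^b$, we have $\norm{g_y}_2^2\asymp\norm{g_y}_4^4\asymp e^{-|y|^b}$. Letting $|y|\to\infty$ gives~\eqref{eq:spikes}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:logistic}]
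Let $\Xc_1,\Xc_2,\dots$ be disjoint finite sets, whose sizes $k_j$ are chosen below. Let $\Xc$ be the one-point compactification of their union. The kernel
\[
\Ker(x,x')=1+\sum_jj^{-2}\,1\{x=x'\in\Xc_j\}
\]
is continuous on $\Xc\times\Xc$. Let $P$ spread mass $2^{-j}$ uniformly over $\Xc_j$.

Fix $j$ and put $t=1/(2j)$ and $k=k_j$. The unit ball of $\hil$ contains the two families
\[
\{t1_{\{x\}}:x\in\Xc_j\},\qquad\{t-t1_{\{x\}}:x\in\Xc_j\}.
\]
In each, consider the problem of identifying a uniformly distributed $x$. In white noise, the drifts of the two families are exchanged by the reflection $u\mapsto V(0)+V(t)-u$. The two problems therefore have the same optimal success probability, whatever $V$ is.

In logistic regression, define $u\in(0,1)$ by $(1+u)/2=1/(1+e^{-t})$. The Kullback--Leibler divergences from the label law at $x$ to the label law elsewhere are, for the two families,
\[
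J_1=\sum_{l\ge1}\frac{u^{2l}}{2l(2l-1)}\;<\;J_2=\sum_{l\ge1}\frac{u^{2l}}{2l}.
\]
Let $\epsilon=(J_2-J_1)/(J_1+J_2)$ and $n=\lceil2^{j+1}k\log k/(J_1+J_2)\rceil$. We use the standard threshold argument from channel coding, with $k\to\infty$ and $j$ fixed.

Let $\Lambda_x$ be the log-likelihood ratio of the target indexed by $x$ to the constant target, which is $0$ for the first family and $t$ for the second. Under the target indexed by $x$, the variable $\Lambda_x$ has variance $O(\log k)$. Its mean is $(1-\epsilon+o(1))\log k$ in the first family and $(1+\epsilon+o(1))\log k$ in the second.

In the first family, a change of measure bounds the average success probability of any rule by
\[
\pr_x\{\Lambda_x>(1-\epsilon/2)\log k\}+k^{-\epsilon/2}\to0 .
\]
In the second family, for $x'\ne x$, the variable $\Lambda_{x'}$ has the same law as under the constant target. So $\ex_xe^{\Lambda_{x'}}=1$. By Markov's inequality and a union bound, maximum likelihood fails with probability at most
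\[
\pr_x\{\Lambda_x\le(1+\epsilon/2)\log k\}+k^{-\epsilon/2}\to0 .
\]

These bounds do not depend on the sizes of the other sets. Choose $k_j$ so large that the two success probabilities differ by at least $1-1/j$. At the corresponding sample size, one of them differs from the common white-noise value by at least $(1-1/j)/2$. This is a lower bound on the Le Cam distance, and letting $j\to\infty$ proves the claim.
\end{proof}

\end{document}
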